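# Limit laws and worst-case size of a specification test for nonlinear nonstationary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Phillips (2012) state that a self-normalized kernel U-statistic with a near unit root regressor is asymptotically standard normal under martingale difference errors, for bandwidths with $nh^2\to\infty$ and $nh^4\log^2n\to0$. We show that this is false under their assumptions, even for a Gaussian random walk and i.i.d. normal errors, and we determine what holds instead. Under mild regularity conditions and $h=o(\sqrt n)$, the normal limit is valid throughout the martingale difference class if and only if $nh^2\to0$ and $n^3h^2\to\infty$. When $nh^2\to\infty$, every subsequential limit belongs to a family indexed by the Gaussian isoperimetric function. With Gaussian innovations, a single error sequence attains the whole family. For a Gaussian unit root regressor and imperfect long-run correlation, the worst asymptotic size at nominal level $\alpha$ then has exact order $\alpha\log(1/\alpha)\log\log(1/\alpha)$ as $\alpha\to0$.

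## 1. Introduction

Kernel-weighted U-statistics in the residuals are a standard way to test a parametric regression function. Gao et al. (2009a, 2009b) brought them to random walk data, treating autoregression and regression with errors independent of the regressor. Wang and Phillips (2012), henceforth WP, allowed near unit roots, linear process increments and endogenous martingale difference errors. They showed that the variance of the statistic is governed by a self-intersection local time, and stated a standard normal limit for its self-normalized version.

Later work has widened the setting. Wang (2014, 2015) developed martingale limit theory for conditional variances that converge only in distribution. Wang and Phillips (2016) and Wang and Zhu (2020) used other statistics to accommodate serial dependence and long memory. Mosaferi, Kaiser and Nordman (2024) studied subsampling for the WP statistic.

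WP describe $nh^2\to\infty$ as necessary, and their upper restriction on $h$ as hard to remove under their error assumption. This paper finds the exact bandwidth range for that class of errors. The range is
$$n^{-3/2}\ll h\ll n^{-1/2},$$
and it is disjoint from the range in WP. In particular, their Theorem 3.1 needs an additional hypothesis. We know of no earlier counterexample.

The reason is simple. The numerator of the statistic is essentially a martingale $\sum\xi_tu_{t+1}$, where $\xi_t$ is a kernel sum of past errors. Let $\epsilon_{t+1}$ be a Gaussian innovation of the regressor and put $u_{t+1}=\operatorname{sgn}(\xi_t)\epsilon_{t+1}$, as in Lévy's transformation of Brownian motion. These errors are i.i.d. normal, but the numerator becomes $\sum|\xi_t|\epsilon_{t+1}$. It is correlated with the Brownian motion that determines the random denominator. A further predictable sign controls the direction of this correlation.

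We determine the extent of this effect. When $nh^2\to\infty$, the attainable correlations fill an interval whose endpoints are explicit functions of the long-run correlation between errors and innovations. This gives all the limit laws. We then find the exact order of their largest tail in the unit root case. The lower bound comes from steering a self-intersection local time so that it imitates optional stopping, although the sample size is fixed.

Section 2 gives the model and Section 3 the main results. Section 4 states two results on local time that may be useful separately, and Section 5 proves them. Section 6 proves the main theorems.

## 2. Model and assumptions

Consider
$$y_{t+1}=f(x_t)+u_{t+1},\qquad t=1,\dots,n,$$
under the null hypothesis $f=f(\cdot,\theta)$, which is maintained throughout. Put $\hat u_{t+1}=y_{t+1}-f(x_t,\hat\theta)$ and $K_{st}=K[(x_t-x_s)/h]$. The statistic is
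$$Z_n=\frac{S_n}{\sqrt2\,V_n},\qquad S_n=\sum_{s\ne t}\hat u_{s+1}\hat u_{t+1}K_{st},\qquad V_n^2=\sum_{s\ne t}\hat u_{s+1}^2\hat u_{t+1}^2K_{st}^2,$$
with $Z_n=0$ if $V_n=0$.

**Assumption 1.** (i) The $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. with mean zero, variance one and a bounded density.

(ii) $x_t=(1+\kappa/n)x_{t-1}+\eta_t$ and $x_0=0$. Here $\eta_t=\sum_{k\ge0}\phi_k\epsilon_{t-k}$, with $\phi_0\ne0$, $\phi=\sum\phi_k>0$ and $\sum k|\phi_k|<\infty$.

**Assumption 2.** (i) $\{u_t,\mathcal F_t\}$ is a martingale difference sequence. The $\epsilon_j$, $j\le t$, are $\mathcal F_t$-measurable, and $\{\epsilon_j,j>t\}$ is independent of $\mathcal F_t$. Moreover $E(u_{t+1}^2\mid\mathcal F_t)\to\sigma^2>0$ a.s., $E(u_{t+1}^4\mid\mathcal F_t)\le C$, and $\{u_t^4\}$ is uniformly integrable.

(ii) The process $n^{-1/2}\sum_{t\le n\tau}(\epsilon_{t+1},u_{t+1}/\sigma)$, $\tau\in[0,1]$, converges weakly to a bivariate Brownian motion with correlation $r\in[-1,1]$.

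**Assumption 3.** $K$ is nonnegative, symmetric and bounded, $0<\int K<\infty$, and $h=o(\sqrt n)$.

**Assumption 4.** $f(x_t,\hat\theta)-f(x_t,\theta)=n^{-1/2}\zeta_n'g_n(x_t)+e_{nt}$, where $\zeta_n=O_P(1)$ has fixed dimension and $\max_t|e_{nt}|=O_P(1/n)$. The functions $g_n$ are nonrandom, and $\sup_n\sup_{|x|\le A\sqrt n}\|g_n(x)\|<\infty$ for every $A$.

Assumptions 1–3 are those of WP up to regularity conditions. The main additions are the bounded density, $\phi_0\neq0$, uniform integrability and symmetry of $K$. We do not require $h\to0$.

Assumption 4 holds when the null model is the span of finitely many monomials $x^j$ and $\hat\theta$ is least squares. In that case take $g_n(x)=((x/\sqrt n)^j)_j$, $e_{nt}=0$ and
$$\zeta_n=\Big(n^{-1}\sum g_n(x_t)g_n(x_t)'\Big)^{-1}n^{-1/2}\sum g_n(x_t)u_{t+1}.$$
A *Gaussian design* means such a null model and estimator, together with Assumptions 1 and 3 and $\epsilon_0\sim N(0,1)$. One example is
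$$x_t=x_{t-1}+\epsilon_t,\qquad f(x,\theta)=\theta x,\qquad K=\mathbf 1_{[-1,1]},\qquad h=n^{-1/3}.\tag{2.1}$$
With any errors satisfying Assumption 2, design (2.1) meets all of Assumptions 1–5 of WP. In their notation, take $\beta=\gamma=1$ and $\delta_n=n^{-1}h^{-1/8}$.

## 3. Main results on specification

Let $W$ be a standard Brownian motion and $G_t=\int_0^te^{\kappa(t-s)}dW_s$. Let $\ell(t,a)$ be the jointly continuous local time of $G$, and define
$$\gamma_s=\ell(s,G_s)^{1/2},\qquad L_t=\int_0^t\gamma_s^2\,ds=\frac12\int\ell(t,a)^2\,da.$$
Thus $2L$ is the self-intersection local time. The occupation formula $\int F(v,G_v)\,dv=\int da\int F(v,a)\,d_v\ell(v,a)$ gives, for $s\le t$ and $c\ge0$,
$$\int_s^t\mathbf 1(\gamma_v^2\le c)\,dv\le c\operatorname{osc}_{[s,t]}G,\tag{3.1}$$
$$L_t-L_s=\int_0^t\{\ell(t,G_v)-\ell(v\vee s,G_v)\}\,dv.\tag{3.2}$$
Here osc is the maximum minus the minimum. By (3.1), $\gamma_s>0$ for almost every $s$.

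For $0\le J<1$, let $\mathcal L(J)$ be the set of laws of
$$Z=\frac{M_1}{\sqrt{L_1}},\qquad M_t=\int_0^t\gamma_s\Big(\rho_s\,dW_s+\sqrt{1-\rho_s^2}\,dW_s'\Big),\tag{3.3}$$
where $(W,W')$ is a standard planar Brownian motion in some filtration, and $\rho$ is predictable with $|\rho|\le J$. Note that $\mathcal L(0)=\{N(0,1)\}$.

Write $N$, $\varphi$ and $\Phi$ for a standard normal variable, its density and its distribution function. Put
$$J(r)=2\varphi\Big(\Phi^{-1}\Big(\frac{1-r}2\Big)\Big).$$
This is twice the Gaussian isoperimetric function at $(1-r)/2$. It vanishes at $r=\pm1$ and has its maximum $\sqrt{2/\pi}$ at $r=0$.

**Theorem 3.1.** *Suppose $nh^2\to\infty$.*

*(i) Under Assumptions 1–4, $\{Z_n\}$ is tight and every subsequential limit law belongs to $\mathcal L(J(r))$.*

*(ii) For every Gaussian design and every $r\in[-1,1]$, there is a sequence of i.i.d. $N(0,1)$ errors, satisfying Assumption 2 with correlation $r$, for which the set of subsequential limit laws of $Z_n$ is exactly $\mathcal L(J(r))$.*

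The family is therefore largest at $r=0$, where the partial sums of the errors are asymptotically independent of the regressor.

Let $\Phi(z_\alpha)=1-\alpha$ and define
$$\operatorname{size}(\alpha)=\limsup_{n\to\infty}P(Z_n>z_\alpha),\qquad w(\alpha)=\alpha\log(1/\alpha)\log\log(1/\alpha).$$

**Theorem 3.2.** *Suppose $nh^2\to\infty$.*

*(i) Under Assumptions 1–4, $\operatorname{size}(\alpha)\le(1+o(1))w(\alpha)$ as $\alpha\to0$. The $o(1)$ term depends only on $\kappa$.*

*(ii) For the errors of Theorem 3.1(ii) with $|r|<1$, $\operatorname{size}(\alpha)>\alpha$ for every $\alpha\in(0,1)$.*

*(iii) If in addition $\kappa=0$, these errors satisfy $\operatorname{size}(\alpha)\ge c(r)w(\alpha)$ for all small $\alpha$, where $c(r)>0$.*

Applied to (2.1), part (ii) contradicts Theorem 3.1 of WP, and hence the mixed normal limit in their Theorem 3.3. Part (iii) shows that no bound of the form $\operatorname{size}(\alpha)\le C\alpha$ holds either.

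The gap is in their Section 6.3. The martingale is shown there to be asymptotically orthogonal to the partial sums of the errors, but its limiting variance is a functional of the innovations. Independence is then obtained by treating a sequence of processes with Wiener law as mixing, which it need not be.

The next theorem identifies the bandwidths for which the normal limit does hold.

**Theorem 3.3.** *(i) Under Assumptions 1–4, if $nh^2\to0$ and $n^3h^2\to\infty$, then $Z_n\to_DN$.*

*Conversely, consider a Gaussian design with $x_t=x_{t-1}+\epsilon_t$.*

*(ii) If $\limsup nh^2>0$, then $Z_n\to_DN$ fails for some i.i.d. $N(0,1)$ errors satisfying Assumption 2 with $r=0$.*

*(iii) If $\liminf n^3h^2<\infty$ and $K=\mathbf 1_{[-1,1]}$, then $Z_n\to_DN$ fails for i.i.d. symmetric signs independent of the regressor.*

In the range of part (i), a typical observation has no neighbor within distance $h$, while the number of neighboring pairs diverges. This resembles the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014) for independent data. Here the sparsity is what removes the feedback.

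Larger bandwidths are valid under a condition on
$$c_t=\sigma^{-1}E(u_{t+1}\epsilon_{t+1}\mid\mathcal F_t).$$

**Corollary 3.1.** *Under Assumptions 1–4 and $n^3h^2\to\infty$, if $n^{-1}\sum_{t\le n}|c_t-r|\to_P0$, then $Z_n\to_DN$.*

This covers i.i.d. pairs $(u_t,\epsilon_t)$, so the conclusion of WP stands in the models they simulate. Assumption 2 gives only $n^{-1}\sum(c_t-r)\to_P0$, without the absolute value.

The errors in Theorem 3.1(ii) are built for the given kernel and bandwidth. They are i.i.d., but we do not claim that they are jointly stationary with the innovations. We do not compute $c(r)$ or the numerical distortion at conventional levels, and we do not study the power cost of small bandwidths.

## 4. Kernel sums and intersection local time

Rescaling leaves $Z_n$ unchanged, so from now on $\sigma=\phi=\int K^2=1$. Put $b=h\sqrt n$ and
$$U_k(a)=\frac1{\sqrt b}\sum_{s=1}^{k-1}u_{s+1}K\Big(\frac{a-x_s}h\Big),\qquad D_k(a)=\frac1b\sum_{s=1}^{k-1}u_{s+1}^2K^2\Big(\frac{a-x_s}h\Big).$$
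These are $\mathcal F_k$-measurable and vanish for $k\le1$. Define
$$\xi_t=U_{t-1}(x_t),\qquad W_n(\tau)=\frac1{\sqrt n}\sum_{t\le n\tau}\epsilon_{t+1},\qquad M_n(\tau)=\frac1{\sqrt n}\sum_{t\le n\tau}\xi_tu_{t+1}.$$

The pair $(W_n,x_{[n\cdot]}/\sqrt n)$ converges weakly to $(W,G)$ [Phillips (1987), Phillips and Solo (1992)]. By the Skorokhod representation, we may place copies of the samples on one space where this convergence is uniform almost surely. Convergence in probability to a functional of $W$ refers to that space. It implies weak convergence jointly with $W_n$.

**Theorem 4.1.** *Suppose Assumptions 1, 2(i) and 3 hold and $nb\to\infty$. For $\tau\in[0,1]$ and nonrandom functions with $|g_n|\le1$,*
$$\frac1n\sum_{t\le n\tau}D_{t-1}(x_t)\to_PL_\tau,\qquad\frac1n\sum_{t\le n\tau}\xi_t^2\to_PL_\tau,\qquad\frac1n\sum_{t\le n\tau}g_n(x_t)\xi_t\to_P0.\tag{4.1}$$
*If also $b\to\infty$, then for every Lipschitz function $\Psi$,*
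$$\frac1n\sum_{t\le n\tau}\Psi(\xi_t)\to_P\int_0^\tau\!\!\int\Psi(\gamma_sy)\varphi(y)\,dy\,ds.\tag{4.2}$$

The first two limits extend the intersection local time limits of WP. The key new fact is (4.2): the weights $\xi_t$ are locally Gaussian whatever feedback the errors contain.

**Theorem 4.2.** *Let $0<J<1$.*

*(i) For every real $z$, some law in $\mathcal L(J)$ has $P(Z>z)>1-\Phi(z)$.*

*(ii) Uniformly over $J$ and $\mathcal L(J)$, $P(Z\ge z)\le(1+o(1))z\varphi(z)\log z$ as $z\to\infty$.*

*(iii) If $\kappa=0$, there is $c_J>0$ such that, for every large $z$, some law in $\mathcal L(J)$ has $P(Z>z)\ge c_Jz\varphi(z)\log z$.*

The proof of Theorem 4.1 uses a smoothing step in the spirit of Jeganathan (2004) and Wang and Phillips (2009). The proof of Theorem 4.2 uses mixtures of likelihood ratios, a device from sequential analysis [Robbins and Siegmund (1970), Siegmund (1985)].

## 5. Proofs of Theorems 4.1 and 4.2

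We begin with four propositions. Assumptions 1, 2(i) and 3 are in force, $n$ is large, and the constants $c,C>0$ may change from line to line. Theorem 4.1 and the propositions below also hold along subsequences. They hold as well for triangular arrays of errors that are conditionally $N(0,1)$, with the same proofs.

We use two standard facts.

**(M)** Let $X_n$ be the vector partial sum process of a martingale difference array satisfying the Lindeberg condition. Suppose the predictable variations of its components converge weakly to continuous processes. Then $(X_n,\langle X_n\rangle)$ is tight, and every limit has the form $(X,[X])$ with $X$ a continuous local martingale. A fixed $\mathcal F_0$-measurable variable may be included in the initial $\sigma$-field of the limit. See Jacod and Shiryaev (2003), Sections VI.4, VI.6 and IX.1.

**(K)** Continuous local martingales $X^i$ that start at zero and have zero mutual covariations can be written as $\beta^i([X^i])$, with independent Brownian motions $\beta^i$ on an enlarged space. This is Knight's theorem [Revuz and Yor (1999), Section V.1].

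**Proposition 5.1.** *For $0\le s<t\le n$, the conditional density of $x_t$ given $\mathcal F_s$ is at most $C(t-s)^{-1/2}$.*

*Let $p_\delta$ be the $N(0,\int_0^\delta e^{2\kappa v}dv)$ density. For $\delta>0$ and $0\le s\le1-\delta$, put $k=[ns]$ and $m=[n\delta]$. The conditional density of $x_{k+m}/\sqrt n$ given $\mathcal F_k$ converges uniformly, in probability, to $p_\delta(\cdot-e^{\kappa\delta}G_s)$.*

*Proof.* Let $\varrho=1+\kappa/n$. For any $m\le t$,
$$x_t-E(x_t\mid\mathcal F_{t-m})=\sum_{j=0}^{m-1}a_j\epsilon_{t-j},\qquad a_j=\sum_{i\le j}\varrho^{j-i}\phi_i.$$
Since $|a_j-\varrho^j|\le C(\sum_{i>j}|\phi_i|+1/n)$, there is $j_0$ with $c\le a_j\le C$ for $j_0\le j\le n$. Let $\chi$ be the characteristic function of $\epsilon_0$. Hölder's inequality gives
$$\int_{|\omega|>A}\prod_{j<m}|\chi(a_j\omega/\sqrt m)|\,d\omega\le C\int_{|\omega|>cA}|\chi(\omega/\sqrt m)|^{m-j_0}\,d\omega.$$
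Now $\chi\in L^2$, $|\chi(\omega)|\le e^{-\omega^2/4}$ near zero, and $|\chi|$ is bounded away from one elsewhere. So the right side is bounded for $A=0$ and $m\ge j_0+2$. It tends to zero as $m\to\infty$ and then $A\to\infty$.

Fourier inversion gives the density bound for $m\ge j_0+2$. For smaller $m$, use the term $\phi_0\epsilon_t$. Inversion and the central limit theorem give uniform convergence of the centered density to $p_\delta$. Finally, $E(x_{k+m}\mid\mathcal F_k)-\varrho^mx_k$ has $L^2$ norm at most $C\sum i|\phi_i|$. ∎

**Proposition 5.2.** *Uniformly in $1\le t,m\le n$ and $v\in\mathbb R$,*
$$E\{(U_{t-1}-U_{t-m})(x_t+v)\}^2+E(D_{t-1}-D_{t-m})(x_t)\le C\sqrt{m/n},\tag{5.1}$$
$$EU_{t-m}^4(x_t)+ED_{t-m}^2(x_t)+E\Big(\frac1b\sum_{s<t}K_{st}\Big)^2\le C(1+1/b).\tag{5.2}$$
*In particular $E\xi_t^2\le C$. Also $E|\xi_t|\le C\sqrt b$.*

*Proof.* For $1\le k<k'\le2k$, let $\Delta U=U_{t-k}-U_{t-k'}$, and define $\Delta D$ likewise. Martingale orthogonality gives
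$$\int E(\Delta U)^2\,da=\int E\,\Delta D\,da\le Ckh/b.$$
Write $K_s=K[(a-x_s)/h]$, with $s$ ranging over this block. The Burkholder and Rosenthal inequalities and Proposition 5.1 give
$$\int E\{(\Delta D)^2+(\Delta U)^4\}\,da\le\frac C{b^2}\int E\Big(\sum_sK_s^2\Big)^2da\le\frac C{b^2}\,kh\,(1+h\sqrt k).$$

Both fields are $\mathcal F_{t-k}$-measurable. Their moments at $x_t+v$ are therefore at most $Ck^{-1/2}$ times these integrals. This gives $C\sqrt{k/n}$ and $C(b^{-1}\sqrt{k/n}+k/n)$, respectively. Sum over dyadic blocks by Minkowski's inequality. The last term of (5.2) is handled like $D$, with $K_s$ in place of $u_{s+1}^2K_s^2$.

Conditioning on $\mathcal F_{s+1}$ gives $E|\xi_t|\le Cb^{-1/2}\sum_{s\le t-2}h(t-s-1)^{-1/2}\le C\sqrt b$. ∎

For a function $H$, write $\|H\|=\int|H(a\sqrt n)|\,da$.

**Proposition 5.3.** *Let $H_k$ be $\mathcal F_k$-measurable random functions with $\|H_k\|\le A$. Put $T_t=H_{t-m}(x_t)$ and $\bar T_t=E(T_t\mid\mathcal F_{t-m})$. With sums over $m<t\le n\tau$,*
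$$E\Big\{\frac1n\sum(T_t-\bar T_t)\Big\}^2\le\frac1{n^2}\sum ET_t^2+CA\sqrt{\frac mn}\cdot\frac1n\sum E|T_t|.$$

*Proof.* The quantity $E(T_{t'}-\bar T_{t'}\mid\mathcal F_t)$ vanishes if $t'-t\ge m$. If $0<t'-t<m$, Proposition 5.1 bounds its absolute value by $CA\sqrt{n/(t'-t)}$. Expand the square. ∎

**Proposition 5.4.** *For some $c>0$, $E\exp(cL_1^2)+E\exp(cL_1^{-2})<\infty$. Moreover*
$$L_1^{-1/2}=EL_1^{-1/2}+\int_0^1\psi_s\,dW_s,\tag{5.3}$$
*where $\psi$ is predictable for $W$ and $0<E\int_0^1\psi_s^2ds<\infty$.*

*Proof.* The transition density of $G$ over time $v\le1$ is at most $Cv^{-1/2}$. Kac's moment formula therefore gives
$$E\{\ell(1,G_v)-\ell(v,G_v)\}^k\le k!\,C^k/\Gamma(1+k/2).$$
By (3.2), $(EL_1^k)^{1/k}\le C\sqrt k$.

The Cauchy–Schwarz inequality gives $2L_1\ge1/\operatorname{osc}_{[0,1]}G$, and this oscillation has Gaussian tails. This proves the moment bounds. The oscillation is arbitrarily small with positive probability, so $L_1$ is not constant. Now apply Itô's representation theorem. ∎

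### 5.1. Proof of Theorem 4.1

Since $\max|x_t|=O_P(\sqrt n)$, we may suppose that $g_n$ vanishes outside $[-A_0\sqrt n,A_0\sqrt n]$. Since $E\xi_t^2\le C$ and constants satisfy (4.2), approximation lets us suppose that $\Psi$ is bounded and vanishes near zero. Then $|\Psi(y)|\le Cy^2$.

We treat four fields together:

| $H_k$ | $\bar H(s,a)$ |
|---|---|
| $D_k$ | $\ell(s,a)$ |
| $U_k^2$ | $\ell(s,a)$ |
| $g_nU_k$ | $0$ |
| $\Psi(U_k)$, when $b\to\infty$ | $\int\Psi(y\sqrt{\ell(s,a)})\varphi(y)\,dy$ |

The claim is that $n^{-1}\sum_{t\le n\tau}H_{t-1}(x_t)\to_P\int_0^\tau\bar H(s,G_s)\,ds$.

*Step 1: reduction to spatial averages.* Suppose that, for each $s$ and each fixed normal density $p$,
$$\int H_{[ns]}(a\sqrt n)p(a)\,da\to_P\int\bar H(s,a)p(a)\,da.\tag{5.4}$$
Both $\|D_k\|$ and $\|U_k^2\|$ are nonnegative submartingales with bounded means. Hence $\max_{k\le n}\|H_k\|=O_P(1)$ in all four cases.

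Let $m=[n\delta]$. By (5.1), replacing $H_{t-1}(x_t)$ by $T_t=H_{t-m}(x_t)$ changes the average by at most $C\delta^{1/4}$ in $L^1$. Apply Proposition 5.3 to $H_k\mathbf 1(\|H_k\|\le A)$. By Proposition 5.2, its bound is
$$C(1+1/b)/n+CA\sqrt\delta.$$
So we may replace $T_t$ by $\bar T_t$, with an error that vanishes in probability as $n\to\infty$ and then $\delta\to0$.

Proposition 5.1, (5.4) and uniform continuity of $p_\delta$ give
$$\bar T_{[ns]+m}\to_P\int\bar H(s,a)p_\delta(a-e^{\kappa\delta}G_s)\,da.$$
Since $\max_t|\bar T_t|\le C\delta^{-1/2}\max_k\|H_k\|$, we may integrate this over $s\in[0,\tau-\delta]$. The field $\bar H$ is almost surely bounded and continuous. Letting $\delta\to0$ proves the claim. It remains to verify (5.4).

*Step 2: the first three fields.* Put $k=[ns]$. For $D_k$, the left side of (5.4) is
$$\frac1n\sum_{j<k}u_{j+1}^2\int K^2(v)\,p\Big(\frac{x_j+hv}{\sqrt n}\Big)dv.$$
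It converges to $\int_0^sp(G_v)\,dv$, because $h/\sqrt n\to0$ and $n^{-1}\sum_{j\le nv}u_{j+1}^2\to_Pv$ uniformly in $v$.

For $U_k^2-D_k$, the left side is the martingale
$$\frac{2h}{\sqrt{nb}}\sum_{j<k}u_{j+1}\int U_j(x_j+hv)K(v)\,p\Big(\frac{x_j+hv}{\sqrt n}\Big)dv.$$
By (5.1), $EU_j^2(x_j+hv)\le C(1+1/b)$. Its variance is thus at most $C(h/\sqrt n+1/n)\to0$.

For $g_nU_k$, the left side is a martingale with coefficients bounded by $Ch/\sqrt{nb}$. Its variance is at most $Ch/\sqrt n\to0$.

*Step 3: the fourth field.* Let $b\to\infty$. Fix $a$ and put $H(x)=(n/b)K^2[(a\sqrt n-x)/h]$. Then $\|H\|=1$, $H\le Cn/b$ and $EH(x_t)\le C\sqrt{n/t}$. The bound in Proposition 5.3 is $C/b+C\sqrt\delta$, and the terms $t\le m$ contribute $O(\sqrt\delta)$ in mean. As in Step 1,
$$\frac1n\sum_{t\le ns}H(x_t)\to_P\lim_{\delta\to0}\int_0^{s-\delta}p_\delta(a-e^{\kappa\delta}G_v)\,dv=\ell(s,a).$$

The martingale $U_n^a(s)=U_{[ns]+1}(a\sqrt n)$ therefore has predictable variation converging to $\ell(s,a)$. The fourth moments of its increments sum to $O(1/b)$. For $a\ne a'$, Proposition 5.1 gives
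$$E\sup_s|\langle U_n^a,W_n\rangle_s|\le C\sqrt{b/n}\to0,$$
$$E\sup_s|\langle U_n^a,U_n^{a'}\rangle_s|\le C\int K(v)K\{v+(a'-a)\sqrt n/h\}\,dv\to0.$$
By (M) and (K), jointly with $W$,
$$(U_n^a(s),U_n^{a'}(s))\to_D\big(\sqrt{\ell(s,a)}\,N,\sqrt{\ell(s,a')}\,N'\big),$$
where $N$ and $N'$ are standard normal and $N,N',W$ are independent.

It follows that $\Delta_n(a)=\Psi(U_{[ns]}(a\sqrt n))-\bar H(s,a)$ satisfies $E\Delta_n(a)\Delta_n(a')\to0$ for $a\ne a'$. Bounded convergence gives $E(\int\Delta_np)^2\to0$, which is (5.4). ∎

### 5.2. Proof of Theorem 4.2(i) and (ii)

For (i), take $\rho=\delta\operatorname{sgn}\psi$, with $\operatorname{sgn}0=1$. Given $W$, the variable $Z$ is $N(\delta\mu,1-\delta^2)$, where
$$\mu=L_1^{-1/2}\int_0^1\gamma_s\operatorname{sgn}\psi_s\,dW_s.$$
By (5.3), $E\mu=E\int_0^1\gamma_s|\psi_s|\,ds>0$. The derivative of $P(Z>z)$ at $\delta=0$ is $\varphi(z)E\mu>0$. A small $\delta>0$ proves (i).

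For (ii), put $\mathcal E_\lambda=\exp(\lambda M_1-\lambda^2L_1/2)$. Proposition 5.4 and Novikov's criterion give $E\mathcal E_\lambda=1$. The same proposition gives $A$ such that $L_1\in[1/(Az),Az]$ outside an event of probability $O(e^{-z^2})$.

Let $\Lambda=[z/(2\sqrt{Az}),\,2z\sqrt{Az}]$. If $L_1$ lies in the stated interval and $Z\ge z$, the substitution $v=\lambda\sqrt{L_1}$ gives
$$\int_\Lambda\mathcal E_\lambda\frac{d\lambda}\lambda\ge e^{z^2/2}\int_{z/2}^{2z}e^{-(v-z)^2/2}\frac{dv}v=\frac{1+o(1)}{z\varphi(z)}.$$
The left side has mean $\log(4Az)$. Markov's inequality proves (ii). ∎

### 5.3. Proof of Theorem 4.2(iii)

Now $G=W$. Let $dQ_\lambda=\mathcal E_\lambda\,dP$ and $\Lambda=[z^{9/8},z^{7/6}]$.

**Proposition 5.5.** *There is $C_J$ such that, for every large $z$, a single predictable process $\rho$ with values in $\{0,J\}$ satisfies*
$$Q_\lambda(z<Z\le z+C_J/z)\ge1/2\qquad\text{for all }\lambda\in\Lambda.$$

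This implies (iii). Indeed, let $F$ be the displayed event. Substituting $v=\lambda\sqrt{L_1}$ and splitting at $v=Z/2$ gives, on $F$,
$$\int_\Lambda\mathcal E_\lambda\frac{d\lambda}\lambda\le e^{Z^2/2}\Big(\frac Cz+e^{-z^2/8}\log z\Big)\le\frac C{z\varphi(z)}.$$
Therefore
$$\frac{\log z}{48}\le\int_\Lambda Q_\lambda(F)\frac{d\lambda}\lambda\le\frac{C\,P(F)}{z\varphi(z)}.$$

*Proof of Proposition 5.5.* Constants may depend on $J$. Under $Q_\lambda$, the process $\widetilde W=W-\lambda\int\rho\gamma\,ds$ is a Brownian motion, and $\widetilde M=M-\lambda L$ is a local martingale with variation $L$.

The idea is to alternate between two modes. When $\rho=0$, the path revisits itself and $L$ grows quickly. When $\rho=J$, the path is driven into new territory and $L$ grows slowly.

*Step 1: estimating $\lambda$.* Use $\rho=0$ until
$$\nu=\inf\{s:L_s\ge1/z,\ M_s\ge0.9z\sqrt{L_s}\}.$$
If $\nu>1/2$, use $\rho=0$ throughout. Otherwise put $\hat\lambda=z/\sqrt{L_\nu}$.

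On $\{s:1/z\le L_s\le1\}$ we have $M_s/\sqrt{L_s}=\lambda\sqrt{L_s}+O_{Q_\lambda}(\sqrt z)$, uniformly in $s$ and $\lambda$. Also $\lambda/\sqrt z=o(z)$, $z^2/\lambda^2\to0$, and $W=\widetilde W$ before $\nu$. So, with $Q_\lambda$-probability tending to one uniformly on $\Lambda$,
$$\nu\le\tfrac12,\qquad M_\nu=0.9z\sqrt{L_\nu},\qquad\vartheta:=\lambda/\hat\lambda\in[0.8,1],\qquad\operatorname{osc}_{[0,\nu]}\widetilde W\le\sqrt z.\tag{5.5}$$

Condition on the history at $\nu$, and suppose (5.5) holds. Change units by multiplying time by $T=\hat\lambda^{4/3}$, space by $\sqrt T$, $M$ by $\hat\lambda$ and $L$ by $\hat\lambda^2$. This leaves $Z$ unchanged. In the new units, the horizon is $T$, the tilting parameter is $\vartheta$, and $L_\nu=z^2$.

The process $R=M-z\sqrt L$ has $R_\nu=-z^2/10$. After $\nu$ it satisfies
$$dR=\Big(\vartheta-\frac z{2\sqrt L}\Big)dL+d\widetilde M,\qquad0.3\le\vartheta-\frac z{2\sqrt L}\le1.\tag{5.6}$$
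Since $Z-z=R_T/\sqrt{L_T}$ and $L_T\ge z^2$, it suffices to achieve $0<R_T\le C$.

*Step 2: the control.* Let $k_0$ be a large constant, and define $k_1$ by $2^{k_1+2}\le T<2^{k_1+3}$. If $k_1<k_0$, which (5.5) excludes for large $z$, use $\rho=0$. For $k_0\le k\le k_1$ put
$$t_k=T-2^k+2^{k_0},\qquad d_k=2^{5k/4},\qquad l_k=2d_{k_0}-d_k,$$
and set $t_{k_1+1}=0$. Stage $k$ is the interval $[t_{k+1},t_k]$, so the stages occur in decreasing order of $k$.

In stage $k$, use $\rho=0$ until
$$\tau_k=\inf\{s\ge t_{k+1}\vee\nu:R_s\ge l_k\}\wedge(t_k-2^{k-1}),$$
and then use $\rho=J$ until $t_k$. This rule does not involve $\lambda$. In each stage, at least $2^{k-1}$ units of time after $\nu$ are available for the first mode. The second mode lasts at least $2^{k-1}$.

Call stage $k$ *successful* if $|R_{t_k}-l_k|\le d_k/4$. Success of stage $k_0$ gives $0<R_T\le2d_{k_0}$, as required.

*Step 3: the first mode reaches its level.* If $k<k_1$ and stage $k+1$ is successful, then $l_k-R_{t_{k+1}}\in(0,\Delta_k]$ with $\Delta_k=d_{k+1}$. For the first stage, $d_{k_1}\le\hat\lambda^{5/3}=O(z^{35/18})$. Hence $l_{k_1}-R_\nu\in(0,\Delta_{k_1}]$ with $\Delta_{k_1}=z^2$.

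By (5.6) and Chebyshev's inequality, the probability that $L$ grows by $7\Delta_k$ before $R$ reaches $l_k$ is at most $C/\Delta_k$.

If the first mode lasts $2^{k-1}$, then $L$ grows by at least half the self-intersection local time of that piece of $\widetilde W$. This amount is distributed as $2^{3(k-1)/2}$ times the variable $L_1$ of Proposition 5.4. It is below $7\Delta_k$ with probability at most $C\Delta_k2^{-3k/2}$.

Thus, given success of the preceding stage, $R_{\tau_k}=l_k$ except with probability $C2^{-k/4}$. For $k=k_1$ the exceptional probability is $O(z^{-1/4})$.

*Step 4: the second mode moves at positive speed.* Suppose $\rho=J$ on $[s,t]$. Put $A=\vartheta J\int_s^t\gamma_v\,dv$ and $\omega=\operatorname{osc}_{[s,t]}\widetilde W$. By (3.1) with $c=1$,
$$t-s\le\int_s^t\gamma_v\,dv+\operatorname{osc}_{[s,t]}W\le\frac A{0.8J}+A+\omega.$$
Consequently, with $c_1=\{1+1/(0.8J)\}^{-1}$,
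$$W_t-W_s\ge c_1(t-s)-2\operatorname{osc}_{[s,t]}\widetilde W.\tag{5.7}$$

Let $c_2=c_1/20$. Let $O$ be the event that, for every $k$, the oscillation of $\widetilde W$ over stage $k$ is at most $c_22^k$. The part before $\nu$ contributes at most $\sqrt{zT}=o(T)$. So $O$ fails with probability at most $C2^{-k_0}$.

The drift of $W$ is never negative. On $O$, (5.7) therefore gives $W_{t_k}-W_{t_{k+1}}\ge7c_22^k$ for all $k$. For $j\ge k+2$, the maximum of $W$ in stage $j$ is then at most
$$W_{t_j}+c_22^j\le W_{t_{j-1}}-5c_22^{j-1}<W_{t_{k+1}}-c_22^k.$$
The last quantity is a lower bound for $W$ in stage $k$. So on $O$, stage $k$ visits no point visited before stage $k+1$.

*Step 5: the second mode adds little to $L$.* Let $S\in[\tau_k,t_k]$ be a stopping time, and let $a$ be known at time $S$. Apply (5.7) from the first visit to $[a,a+1]$ after $S$. This shows that the time $I$ spent in that interval during $[S,t_k]$ has conditional mean at most
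$$\int_0^\infty P\big(c_1v\le1+2\operatorname{osc}_{[0,v]}\beta\big)\,dv<\infty,$$
where $\beta$ is a Brownian motion.

Apply the Itô–Tanaka formula to a function with derivative $F'(x)=(a+1-x)\mathbf 1_{(a,a+1]}(x)$. Since the drift is nonnegative,
$$\ell(t_k,a)-\ell(S,a)\le1+I-2\int_S^{t_k}F'(W)\,d\widetilde W.$$
The left side therefore has mean at most $C$.

Use this with $S=v\vee\tau_k$ and $a=W_v$ in (3.2). On $O$, only times $v$ in stages $k$ and $k+1$ contribute, and their total length is at most $16\cdot2^k$. Hence
$$E_{Q_\lambda}[L_{t_k}-L_{\tau_k};\,O]\le C2^k.$$
The probability that $O$ holds and this increment exceeds $d_k/8$ is thus at most $C2^{-k/4}$. The probability that the increment is at most $d_k/8$ while $|\widetilde M_{t_k}-\widetilde M_{\tau_k}|>d_k/8$ is at most $8/d_k$. On $O$ and outside these two events, (5.6) gives $|R_{t_k}-R_{\tau_k}|\le d_k/4$.

Combining the steps, all stages are successful except with probability $o(1)+C\sum_{k\ge k_0}2^{-k/4}$, where $C$ does not depend on $k_0$. Choose $k_0$ so that the second term is below $1/4$. ∎

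## 6. Proofs of Theorems 3.1–3.3

We first reduce the statistic to a martingale.

**Proposition 6.1.** *Suppose Assumptions 1, 2(i), 3 and 4 hold and $nb\to\infty$. Then $(W_n,M_n,Z_n)$ is tight. Every limit has the form $(W,M,M_1/\sqrt{L_1})$, where $(W,M)$ is a continuous martingale, $[M]=L$, and $[M,W]$ is the joint weak limit of*
$$\langle M_n,W_n\rangle_\tau=\frac1n\sum_{t\le n\tau}c_t\xi_t.\tag{6.1}$$
*If $d[M,W]=\rho\gamma\,ds$ with $|\rho|\le J<1$, then $M$ has the representation (3.3).*

*Proof.* Let $S_n^0$ and $V_n^0$ be computed from the true errors. Uniform integrability gives $\max_{t\le n+1}|u_t|=o_P(n^{1/4})$. Hence
$$\sum_tu_t^2K_{t-1,t}^2=o_P(\sqrt n)\,O_P(nh)=o_P(nb).$$
By Lenglart's inequality, adjacent pairs contribute $o_P(\sqrt{nb})$ to $S_n^0$ and $o_P(nb)$ to $(V_n^0)^2$. Thus
$$\frac{S_n^0}{2\sqrt{nb}}=M_n(1)+o_P(1),\qquad\frac{(V_n^0)^2}{2nb}=\frac1n\sum_tu_{t+1}^2D_{t-1}(x_t)+o_P(1)\to_PL_1.$$
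For the last limit, (5.2) allows $u_{t+1}^2$ to be replaced by its conditional mean, and (4.1) then applies.

Next let $\Delta_t=f(x_t,\hat\theta)-f(x_t,\theta)$, so that $\max|\Delta_t|=O_P(n^{-1/2})$. Proposition 5.1 gives
$$\sum_{s\ne t}K_{st}=O_P(nb),\qquad\sum_{s\ne t}|u_{s+1}|K_{st}=O_P(nb+n\sqrt h).$$
The term $n\sqrt h$ comes from $t=s+1$, by the Cauchy–Schwarz inequality. The triangle inequality in $\ell^2$ now gives $V_n-V_n^0=o_P(\sqrt{nb})$. Since $b=o(n)$, both $\sum\Delta_s\Delta_tK_{st}$ and $\sum u_{s+1}e_{nt}K_{st}$ are $o_P(\sqrt{nb})$.

It remains to bound $n^{-1/2}\sum_{s\ne t}u_{s+1}g_n(x_t)K_{st}$, where we may take $g_n$ scalar and bounded by one. There are three parts:

- The terms $t\ge s+2$ sum to $\sqrt{b/n}\sum g_n(x_t)\xi_t=o_P(\sqrt{nb})$, by (4.1).
- The terms $t=s+1$ sum to $O_P(\sqrt{nh})=o_P(\sqrt{nb})$.
- The terms $t<s$ form a martingale with variance $O(b+b^2)=o(nb)$, by (5.2).

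Hence $Z_n=M_n(1)/\sqrt{L_1}+o_P(1)$.

By (5.2), the fourth moments of the increments of $M_n$ sum to $O\{(1+1/b)/n\}=o(1)$. By (4.1), $\langle M_n\rangle\to_PL$. Now apply (M), and note that $EL_1<\infty$. For the final statement, define $dW'=(\gamma^{-1}dM-\rho\,dW)/\sqrt{1-\rho^2}$ and use Lévy's characterization. ∎

### 6.1. Proof of Theorem 3.1

For $|r|<1$, let $q=\Phi^{-1}((1-r)/2)$. Direct integration gives
$$E\operatorname{sgn}(N-q)=r,\qquad EN\operatorname{sgn}(N-q)=J(r)=\inf_{a\in\mathbb R}\{E|N-a|+ar\}.\tag{6.2}$$
The last equality also holds for $r=\pm1$.

**Part (i).** Assumption 2(ii) and (M) give $n^{-1}\sum_{t\le n\tau}c_t\to_Pr\tau$. The $c_t$ are bounded, and $\limsup|c_t|\le1$ a.s. For every rational $a$,
$$c_t\xi_t\le|c_t|\,|\xi_t-a|+ac_t.$$
Sum over $ns<t\le ns'$ and use (4.2). In any limit,
$$[M,W]_{s'}-[M,W]_s\le\int_s^{s'}\Big\{\int|\gamma_vy-a|\varphi(y)\,dy+ar\Big\}dv.$$
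The covariation is absolutely continuous by the Kunita–Watanabe inequality. Differentiate, and minimize over $a$ using (6.2). This gives $d[M,W]/ds\le J(r)\gamma_s$ almost everywhere. The same argument with $-\xi_t$ gives the lower bound $-J(r)\gamma_s$. Proposition 6.1 completes part (i).

**Part (ii).** If $r=\pm1$, take $u_t=r\epsilon_t$ and use part (i). Assume $|r|<1$ and write $J=J(r)$.

Let $\{\epsilon_t'\}$ be i.i.d. $N(0,1)$, and let $\upsilon$ be a sequence of i.i.d. uniform variables. Take these independent of each other and of $\{\epsilon_t\}$. Put $\mathcal F_t=\sigma(\upsilon,\epsilon_j,\epsilon_j',\,j\le t)$. For any adapted $c_t\in[-1,1]$, the errors
$$u_{t+1}=c_t\epsilon_{t+1}+\sqrt{1-c_t^2}\,\epsilon_{t+1}'\tag{6.3}$$
are conditionally $N(0,1)$. They are therefore i.i.d. and satisfy Assumption 2(i). By the martingale functional central limit theorem, Assumption 2(ii) holds if $n^{-1}\sum_{t\le n}c_t\to r$ a.s.

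*Step 1: simple rules.* Call a control in (3.3) *simple* if, for some $k$, it vanishes on $[0,1/k]$ and
$$\rho_s=F_j\big(\upsilon,(W,M)_{\cdot\wedge j/k}\big),\qquad j/k<s\le(j+1)/k.$$
Here each $F_j$ takes finitely many values in $[-J,J]$ and is almost everywhere continuous under the law of its argument.

The laws produced by simple rules are dense in $\mathcal L(J)$. This is a standard kind of approximation in stochastic control [cf. Kushner (1990)], and it has three steps.

1. Approximate $\rho$ in $L^2(ds\times P)$ by a finite-valued predictable step process that vanishes on the first interval. Then $M_1$ converges in probability.
2. Sample each successive value from its conditional law given the past of $(W,M,\rho)$, using a fresh coordinate of $\upsilon$. Future increments of $(W,W')$ are independent of the past, so the joint law is unchanged. This gives Borel functions $F_j$.
3. Replace $F_1,F_2,\dots$ in turn by finite-valued, almost everywhere continuous functions that differ from them with arbitrarily small probability. This is possible because Borel sets can be approximated in measure by continuity sets. The two systems agree until the first such difference.

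*Step 2: realizing a simple rule.* Choose $\delta_n\to0$ so slowly that
$$\hat\gamma_t^2=\frac1{2n\delta_n}\#\{s\le t:|x_s-x_t|\le\delta_n\sqrt n\}$$
satisfies $\max_{t\le n}|\hat\gamma_t-\gamma_{t/n}|\to_P0$. Uniform convergence of $x_{[n\cdot]}/\sqrt n$ and continuity of $\ell$ permit this. The choice does not involve the errors.

Define
$$\Gamma(\rho,y)=\Big(1-\frac{|\rho|}J\Big)r+\frac{|\rho|}J\operatorname{sgn}(y\operatorname{sgn}\rho-q)\in[-1,1].$$
By (6.2), $E\Gamma(\rho,N)=r$ and $EN\Gamma(\rho,N)=\rho$.

Put $\rho_{n0}=0$ and $\rho_{nj}=F_j(\upsilon,(W_n,M_n)_{\cdot\wedge j/k})$. In (6.3), take recursively
$$c_t=\Gamma(\rho_{nj},\xi_t/\hat\gamma_t),\qquad j/k<t/n\le(j+1)/k.\tag{6.4}$$
In particular $c_t=r$ for $t\le n/k$.

By (4.2), the empirical measure of $(t/n,\xi_t,\hat\gamma_t)$ converges weakly in probability. Its limit is the conditional law, given $W$, of $(s,\gamma_sN,\gamma_s)$ with $s$ uniform on $[0,1]$. For each of the finitely many values of $\rho$, the discontinuities in (6.4) are null for this law. Since $E\xi_t^2\le C$, it follows that, uniformly in $\tau$,
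$$\frac1n\sum_{t\le n\tau}(c_t-r)\to_P0,\qquad\frac1n\sum_{t\le n\tau}c_t\xi_t-\int_0^\tau\rho_{n,[ks]}\gamma_s\,ds\to_P0.\tag{6.5}$$

Take a joint limit of $(\upsilon,W_n,M_n,(\rho_{nj})_j)$, and argue by induction on $j$. If the limit has the law prescribed by the rule up to time $j/k$, almost everywhere continuity identifies the limit of $\rho_{nj}$ as the value of $F_j$. Proposition 6.1 and (6.5) then identify the law up to time $(j+1)/k$. So $Z_n$ converges to the law produced by the rule. The argument is unaffected if a fixed number of initial $c_t$ are prescribed in some other adapted way.

*Step 3: one error sequence.* List simple rules whose laws are dense in $\mathcal L(J)$, repeating each infinitely often. Let the $i$th rule have $k_i$ intervals, and start with $n_0=1$ and $c_0=c_1=r$.

Suppose $c_t$ is defined for $t\le n_{i-1}$. Extend it to $t\le n_i$ by (6.4), using the $i$th rule and $n=n_i$. By Step 2, we can choose $n_i\ge2k_in_{i-1}$ so that the law of $Z_{n_i}$ is within Prokhorov distance $1/i$ of its target and
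$$P\Big(\max_{t\le n_i}\Big|\sum_{n_{i-1}<s\le t}(c_s-r)\Big|>\frac{n_i}{ik_i}\Big)\le2^{-i}.$$

The inner sum vanishes for $t\le n_i/k_i$. By the Borel–Cantelli lemma, for all large $i$ its absolute value is at most $t/i$ throughout $(n_{i-1},n_i]$. Since the $n_i$ grow at least geometrically, $t^{-1}\sum_{s\le t}c_s\to r$ a.s. Thus Assumption 2 holds.

The set of subsequential limit laws is closed, so it contains $\mathcal L(J)$. Part (i) gives equality. ∎

### 6.2. Proof of Theorem 3.2

By Theorem 3.1(i) and the portmanteau theorem,
$$\operatorname{size}(\alpha)\le\sup_{\mathcal L(J(r))}P(Z\ge z_\alpha).$$
For the errors of Theorem 3.1(ii), we also have $\operatorname{size}(\alpha)\ge\sup_{\mathcal L(J(r))}P(Z>z_\alpha)$. Apply Theorem 4.2, together with $z_\alpha\varphi(z_\alpha)\log z_\alpha\sim w(\alpha)$. ∎

### 6.3. Proof of Theorem 3.3 and Corollary 3.1

**Part (i).** Here $nb\to\infty$ and $b\to0$. By Proposition 5.2, (6.1) is uniformly $O_P(\sqrt b)$. So every limit has $[M,W]=0$, and Proposition 6.1 gives $Z_n\to_DN$.

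**Corollary 3.1.** Write (6.1) as $rn^{-1}\sum\xi_t+n^{-1}\sum(c_t-r)\xi_t$. The first term vanishes by (4.1). The second vanishes by the Cauchy–Schwarz inequality, since $c_t$ is bounded and $E\xi_t^2\le C$. Again $[M,W]=0$.

**Part (ii).** If $b\to\infty$ along a subsequence, apply Theorem 3.2(ii) along it. Otherwise there is a subsequence along which $b\to b_0\in(0,\infty)$, and hence $h\to0$.

With $\psi$ as in (5.3), $0<E\int_0^1|\psi_s|\gamma_s^2\,ds<\infty$. Finiteness holds because $\gamma_s^2$ has the law of $|W_s|$. By approximating $\operatorname{sgn}\psi$, choose a step process $g$ with
$$|g|\le1,\qquad\mu_0:=E\int_0^1\psi_sg_s\gamma_s^2\,ds>0.$$
We may require its value on each interval $(j/k,(j+1)/k]$ to be a continuous function of $W_{\cdot\wedge j/k}$. Let $g_{nt}$ be its value at $t/n$, computed from $W_n$.

Choose $n_i$ in the subsequence with $n_{i-1}/n_i\to0$, and fix $\delta>0$. For $n=n_i$ and $n_{i-1}<t\le n_i$, use (6.3) with
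$$c_t=a_t-a_{t-1},\qquad a_t=g_{nt}\max\{-\tfrac12,\min(\delta\xi_t,\tfrac12)\},$$
restarting each block from $a_{n_{i-1}}=0$. The sums of $c_t$ telescope within blocks, so Assumption 2 holds with $r=0$. Along $n=n_i$, the terms $t\le n_{i-1}$ are negligible in (6.1).

We claim that $n^{-1}\sum a_{t-1}\xi_t$ is also negligible. By (5.1), $E(\xi_t\mid\mathcal F_{t-1})$ is within $C(m/n)^{1/4}$ in $L^2$ of $(U_{t-m}*\varphi)(x_{t-1})$. For $m\ge2$, the latter has second moment at most
$$\frac C{\sqrt m}\int E(U_{t-m}*\varphi)^2\,da\le\frac{Cnh^2}{b\sqrt m}=Ch\sqrt{n/m}.$$
Taking $m=[nh]$ shows that $E(\xi_t\mid\mathcal F_{t-1})$ has $L^2$ norm $O(h^{1/4})$. The remaining martingale part is $O_P(n^{-1/2})$. This proves the claim.

Next,
$$|a_t\xi_t-\delta g_{nt}\xi_t^2|\le\delta\min(\xi_t^2,4\delta^2\xi_t^4).$$
By (4.1), (5.2) and Fatou's lemma, every limit along $n_i$ satisfies
$$d[M,W]_s=\delta(g_s\gamma_s^2+e_s)\,ds,\qquad|e_s|\le\gamma_s^2,\qquad E\int_0^1|e_s|\,ds\le C\delta^2,$$
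where $C$ does not depend on $\delta$. By (5.3), for every $A>0$,
$$\frac1\delta E\frac{M_1}{\sqrt{L_1}}=\frac1\delta E\int_0^1\psi\,d[M,W]\ge\mu_0-CA\delta^2-E\int_0^1|\psi_s|\gamma_s^2\mathbf 1(|\psi_s|>A)\,ds.$$
Choose $A$ large and then $\delta$ small. Every limit law along $n_i$ then has positive mean, so none is $N(0,1)$.

**Part (iii).** Work along a subsequence on which $n^{3/2}h$ is bounded. By Proposition 5.1, the number $p_n$ of pairs $s<t$ with $|x_t-x_s|\le h$ has bounded mean. The residuals equal $\pm1+o_P(1)$ uniformly.

On $\{p_n\le A\}$, the statistic $Z_n$ is therefore within $o_P(1)$ of the finite set
$$\{j/\sqrt p:\ j,p\in\mathbb Z,\ 1\le p\le A,\ |j|\le p\}.$$
For large $A$, this event has probability at least $1/2$. So $Z_n$ cannot converge to a continuous law. ∎
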